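# TIGHT APPROXIMATION GUARANTEES FOR SHARING SHORT FILES IN A NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the file-sharing problem of Naor & Roth, every node of a graph of maximum degree $\Delta$ must recover a $k$-bit file exactly from the memories in its closed neighborhood. Srinivasan used his rounding theorem for covering integer programs to bound the total memory needed in terms of the LP optimum. We determine how far that bound can be improved when $\Delta\to\infty$ and $k=\Delta^{o(1)}$. With $\gamma=(\ln\Delta)/k$, the worst-case ratio to the LP optimum is asymptotically $(1-2^{-k})\psi(\gamma)$. Here $\psi(\gamma)\ge1$ solves $\psi-1-\ln\psi=\gamma$ for $\gamma\le 1-\ln2$, and equals $2\gamma+2\ln 2$ beyond that point. Unless $\mathsf P=\mathsf{NP}$, this is also the best ratio achievable in polynomial time. The lower bounds hold for all encodings, linear or not, and a deterministic algorithm using linear codes attains them. For fixed $\gamma$ and $k\to\infty$, we also find the worst-case ratio of the memory to the optimum of the covering *integer* program.

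**Key words.** approximation algorithms, covering integer programs, file sharing, hardness of approximation, integrality gap, Plotkin bound, randomized rounding

**AMS subject classifications.** 68W25, 68Q17, 90C10, 94B65

## 1. Introduction.

The *file-sharing problem* of Naor & Roth [9] asks for the least total memory with which a file can be stored in a network, so that each node can read it locally. To our knowledge, the best guarantee stated for it is the one that Srinivasan [13] derived from his rounding theorem for covering integer programs (CIPs). For files of length subpolynomial in the degree, we prove matching lower and upper bounds, including the leading constant. For sufficiently short files, the need to encode makes the problem up to twice as costly as its covering program.

### 1.1. Previous work.

Let $G=(V,E)$ be an undirected graph with $n$ nodes and maximum degree at most $\Delta\ge2$. Let $N[i]$ be the closed neighborhood of node $i$.

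DEFINITION 1.1. *A* scheme *for $k$-bit files gives each node $j$ an integer $x_j\ge0$ and an arbitrary map $f_j:\{0,1\}^k\to\{0,1\}^{x_j}$. Node $i$* decodes *if $w\mapsto(f_j(w))_{j\in N[i]}$ is injective, and every node is required to decode. The* cost *is $\sum_jx_j$, and $M=M(G,k)$ is the least cost of a scheme.*

A node that decodes must read at least $k$ bits. This leads to the following CIP.

DEFINITION 1.2. *$J=J(G,k)$ is the minimum of $\sum_jx_j$ over non-negative integer vectors with $\sum_{j\in N[i]}x_j\ge k$ for all $i$. The optimum of its LP relaxation is $y^*$.*

Thus $y^*\le J\le M$, and adding up the constraints gives $nk/y^*\le\Delta+1$. Write $\gamma=(\ln\Delta)/k$.

Naor & Roth raise the demand of the CIP by $O(\log\Delta)$, round, and then construct a code. This gives $M/y^*\le1+O(\gamma+\sqrt\gamma)$. They also show that $k\gg\log\Delta$ is necessary if $M$ is to be close to $J$ on all graphs. Srinivasan [13, §5] improves the rounding step and obtains

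$$\frac{M}{y^*}\le 1+O\left(\max\left\{\frac{\ln\Delta}{k},\sqrt{\frac{\ln(2\lceil nk/y^*\rceil)}{k}}\right\}\right).\tag{1.1}$$

Sharper rounding theorems for CIPs were later given by Chen, Harris & Srinivasan [3] and by Chekuri & Quanrud [2]. The former also prove lower bounds of $\max\{\gamma,1+\gamma/2\}$ for general CIPs, in terms of the analogous parameter $\gamma$. None of these bounds accounts for the cost of encoding.

Both extremes of the file length are understood. For $k=1$, file sharing is the dominating set problem, whose threshold is $\ln\Delta$ up to lower-order terms (Feige [5], Trevisan [14]). For arbitrarily divisible files, it becomes fractional domination [9, 6]. We are concerned with the range in between.

### 1.2. Proposed method.

Suppose we scale up the LP solution, round it randomly, and let each stored bit be a random parity of the file. A node can then fail in two ways: it may read fewer than $k$ bits, or it may read enough bits that happen to be linearly dependent. The first kind of failure dominates when the scaling factor is below 2, and the second when it is above 2. This is the familiar behavior of random codes on an erasure channel (Elias [4]), and it gives our upper bound.

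The lower bound is harder, because the encoding is chosen *after* the graph. It is not enough to show that each fixed encoding fails on a random neighborhood with some probability. Every stored bit can be any of $2^{2^k}$ functions, which is too many for a direct union bound.

We therefore form each neighborhood from two parts, a *core* and a *petal*, and include all combinations from two small families.

- The core is selected using only the memory sizes. It reveals slightly fewer than $k$ bits, so many files look the same on it.
- Plotkin's averaging argument [10] finds two of these files that differ on few of the remaining memories. The petal is selected using only the set of memories on which they differ, and it avoids that set.

Each family has to handle only a modest number of possibilities, whatever the encoding is.

Splitting a block in this way is the idea behind the straight-line bound of Shannon, Gallager & Berlekamp [12]. Our contribution is to turn it into one small family of neighborhoods that defeats all encodings simultaneously. We then use this family in place of the partition system in Feige's set cover reduction [5], keeping the degrees bounded as in [14].

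### 1.3. Bounds achieved.

For $\gamma\ge0$, let $\alpha(\gamma)\ge1$ be the root of $\alpha-1-\ln\alpha=\gamma$, and put

$$\psi(\gamma)=\begin{cases}\alpha(\gamma)&\text{if }\gamma\le1-\ln2,\\ 2\gamma+2\ln2&\text{if }\gamma\ge1-\ln2.\end{cases}$$

The two branches meet at $\psi=2$.

For every graph and every $k$, Theorem 3.2 constructs a scheme of cost at most

$$y^*\left((1-2^{-k})\,\psi\!\left(\frac{1+\ln(nk/y^*)}{k}\right)+\frac2{\sqrt k}\right).\tag{1.2}$$

This implies (1.1), and removes $\Delta$ from it.

Our main result, Theorem 4.5, shows that (1.2) is essentially the limit. Let $\Delta\to\infty$ with $\ln k=o(\ln\Delta)$. Then the worst-case value of $M/y^*-1$ is

$$(1+o(1))\left((1-2^{-k})\psi(\gamma)-1\right).$$

If $\mathsf P\ne\mathsf{NP}$, the same formula describes the best polynomial-time approximation ratio (Corollary 4.6). In particular, the ratio is:

- $(2-2^{1-k}+o(1))(\ln\Delta)/k$, for fixed $k$;
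- $\psi(\gamma)+o(1)$, for fixed $\gamma>0$;
- $1+(\sqrt2+o(1))\sqrt{(\ln\Delta)/k}$, for $\ln\Delta\ll k=\Delta^{o(1)}$.

The first case also follows from [14] and Plotkin's bound. In the second case, counting bits and Plotkin's bound, used separately, give only $\max\{\alpha(\gamma),2\gamma\}$.

The linear branch of $\psi$ is the price of *exact* recovery. If nodes may err on a small constant fraction of the files, then ratio $\alpha(\gamma)+o(1)$ is achievable for fixed $\gamma$ (Proposition 3.3). Note that $\psi(\gamma)/\alpha(\gamma)\to2$ as $\gamma\to\infty$.

Finally, one might hope to avoid the loss by solving the CIP exactly. Define $\kappa$ by

$$\kappa(\gamma)=3-2e^{-\gamma}\quad(0\le\gamma\le\ln2),\qquad \kappa(\gamma+\ln2)=\kappa(\gamma)+1.\tag{1.3}$$

For fixed $\gamma>0$ and $k\to\infty$, Theorem 5.1 shows that the worst-case value of $M/J$ tends to $\kappa(\gamma)$. This is the sharp form of the necessity result of Naor & Roth.

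Our lower bounds say nothing when $\Delta$ is below a fixed power of $k$.

Section 2 collects some tools, and §3 gives the algorithm. Section 4 proves the main lower bound, §5 compares $M$ with $J$, and §6 concludes.

## 2. Preliminaries.

We write $[u]=\{1,\dots,u\}$. For $a\ge r\ge0$, let $I(a,r)=a-r-r\ln(a/r)$, with $I(a,0)=a$. For $\mu\ge r\ge0$, let

$$\mathcal E_r(\mu)=\max_{1\le\theta\le2}\big(\mu(1-1/\theta)-r\ln\theta\big).$$

*Remark.* Lemma 4.2 contains the main idea, and can be read directly after this section.

Elementary calculus gives the following.

FACT 1.

(a) *The maximum is attained at $\theta=\min\{2,\mu/r\}$, read as 2 if $r=0$. If $a=\min\{\mu,2r\}$, then $\mathcal E_r(\mu)=I(a,r)+(\mu-a)/2$.*

(b) *$\mathcal E_k(k\psi(\gamma))=\gamma k$. Also, $\mathcal E_r(\mu)\le\mathcal E_k(\mu)+(k-r)\ln2$ for $r\le k\le\mu$.*

(c) *$\psi$ is increasing and concave, with $\psi(0)=1$ and $1+\sqrt{2\gamma}\le\psi(\gamma)\le2+2\gamma$. Also, $\psi(\gamma)-1=\Theta(\gamma+\sqrt\gamma)$.*

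The next fact follows by choosing the points at random.

FACT 2. *If each of $T\ge1$ subsets of a finite set has density at least $q>0$, then some set of at most $1+q^{-1}\ln T$ points meets all of them.*

FACT 3. *Let $U$ be an independent set of non-isolated nodes. Any scheme can be modified, at no extra cost, so that the nodes of $U$ store nothing and still decode, and no node stores more than $k$ bits. (Nodes outside $U$ may cease to decode.)*

Indeed, append the memory of each node of $U$ to that of one of its neighbors. A map on $\{0,1\}^k$ takes at most $2^k$ values, so these values can be renamed using $k$ bits.

We use Plotkin's argument [10] in the following form.

LEMMA 2.1. *Let $W$ be a set of $K\ge2$ files and let $f:W\to\{0,1\}^x$. If $(w,w')$ is a uniformly random pair of distinct files of $W$, then*

$$\Pr(f(w)\ne f(w'))\le\frac K{K-1}(1-2^{-x})\le\frac{K}{K-1}\cdot\frac x2 .$$

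*Proof.* By Cauchy–Schwarz, two independent uniform files have the same image with probability at least $2^{-x}$. Conditioning them to be distinct multiplies the probability of different images by $K/(K-1)$. Finally, $1-2^{-x}\le x/2$ for integers $x\ge0$. □

For hardness we need one consequence of the PCP theorem [1] and parallel repetition [11].

THEOREM 2.2 (see [5, §2]). *There is a constant $c>0$ such that the following holds for every fixed integer $\rho\ge1$. We are given a simple bipartite graph with left degrees $3^\rho$ and right degrees $5^\rho$. Each edge carries a surjection from a set of $7^\rho$ left labels onto a set of $2^\rho$ right labels. A labeling of the vertices satisfies an edge if the left label maps to the right label. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $2^{-c\rho}$ fraction.*

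## 3. Constructing Schemes.

We use randomized rounding followed by repair, as in [2], except that the repair restores rank rather than coverage.

Let $\tau=y^*/k$, and let $x^*$ be an optimal fractional dominating set, so that $\sum_jx_j^*=\tau$. Given $\mu>0$, assign $\lceil\mu x_j^*\rceil$ *slots* to node $j$. Activate each of them independently with probability $\mu x_j^*/\lceil\mu x_j^*\rceil$.

Let $R_i$ be the number of active slots in $N[i]$. Since $\mathbf E[R_i]\ge\mu$, we have for all $\theta\ge1$

$$\mathbf E[\theta^{-R_i}]\le\exp(-\mu(1-1/\theta)).\tag{3.1}$$

Each active slot draws a uniform vector in $\mathbb F_2^k$. If this vector is nonzero, the slot stores its inner product with the file. Let $\delta_i$ be the codimension of the span of the vectors drawn in $N[i]$. Node $i$ then stores $\delta_i$ further parities that complete this span. The result is a scheme of expected cost

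$$(1-2^{-k})\mu\tau+\sum_i\mathbf E[\delta_i].\tag{3.2}$$

LEMMA 3.1. *For $1<\theta\le2$, $\ \mathbf E[\delta_i]\le\frac{\theta}{\theta-1}\,\theta^k\exp(-\mu(1-1/\theta))$.*

*Proof.* Condition on $R_i$. The expected number of nonzero files orthogonal to all vectors in $N[i]$ is less than $2^{k-R_i}$. If $\delta_i\ge t\ge1$, there are at least $2^{t-1}$ such files. Hence

$$\Pr(\delta_i\ge t\mid R_i)\le\min\{1,2^{k-R_i-t+1}\}\le\theta^{k-R_i-t+1}.$$

Sum over $t\ge1$ and apply (3.1). □

THEOREM 3.2. *Given any $G$ and $k\ge1$, a scheme of cost at most (1.2) can be found deterministically in time polynomial in $n$ and $k$.*

*Proof.* Put $L=1+\ln(n/\tau)\ge1$, $\mu=\lceil k\psi(L/k)\rceil$ and $\theta=\min\{2,\psi(L/k)\}$. Fact 1 gives $\mu(1-1/\theta)-k\ln\theta\ge L$ and $\theta-1\ge1/\sqrt k$. So Lemma 3.1 yields

$$\sum_i\mathbf E[\delta_i]\le2\sqrt k\,ne^{-L}\le\sqrt k\,\tau .$$

Thus (3.2) is at most $\big((1-2^{-k})k\psi(L/k)+2\sqrt k\big)\tau$, which is (1.2).

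To derandomize, process the slots in turn. For each slot, first fix whether it is active, and then fix the coordinates of its vector one at a time. The conditional expected cost can be computed exactly:

- The vector of the current slot, if active, is uniform on an affine subspace. Gaussian elimination gives the probability that it is zero, or that it lies in a given span.
- An untouched slot with activation probability $p$ raises a rank from $r$ to $r+1$ with probability $p(1-2^{r-k})$. So each $\mathbf E[\delta_i]$ is found by dynamic programming over the rank.

We always make a choice that does not increase this expectation. To avoid evaluating $\psi$, try all positive integers $\mu\le2k+2n+1$ and keep the cheapest scheme. □

### 3.1. Allowing a small error.

The restriction $\theta\le2$ came from linear dependence. It disappears if decoding need not be exact.

PROPOSITION 3.3. *Fix $\gamma,\epsilon>0$ and let $k\to\infty$. Every graph of maximum degree at most $e^{\gamma k}$ admits memories of total size at most $(\alpha(\gamma)+o(1))y^*$ from which each node recovers at least a $1-\epsilon$ fraction of the files.*

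*Proof.* Fix $\gamma'>\gamma$ and a positive integer $s$ with $2^{1-s}\le\epsilon$. Take $\theta=\alpha(\gamma')$ and $\mu=k\theta$. Let each active slot store a uniformly random Boolean function of the file. By (3.1), $\Pr(R_i<k+s)\le\theta^se^{-\gamma'k}$.

Condition on a value $R_i\ge k+s$. The strings that node $i$ reads for the $2^k$ files are independent and uniform. The number of distinct strings has mean at least $(1-2^{-s})2^k$, and changing one string changes it by at most 1. By the bounded differences inequality [7], it is below $(1-\epsilon)2^k$ with probability at most $\exp(-2^{k+1-2s})$.

A node can recover one file for each distinct string. Give a full copy of the file to each node at which either bad event occurs. As $nk\le(e^{\gamma k}+1)y^*$, the expected total size is at most $(\theta+o(1))y^*$. Now let $\gamma'$ decrease to $\gamma$. □

## 4. The Lower Bound.

Throughout this section, fix an integer $k\ge1$ and a real $L\ge0$, and put

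$$\mu=k\psi(L/k),\qquad\lambda=(1-2^{-k})\mu,\qquad P=\lceil2\mu\rceil .$$

By Fact 1,

$$\mathcal E_k(\mu)=L,\qquad k\le\mu\le P-1,\qquad 2k\le P\le(2+k+L)^2 .$$

All constants hidden in $O(\cdot)$ are absolute.

We first show that, up to a polynomial factor, grouping bits into larger memories cannot push a lower tail below the Poisson estimate.

LEMMA 4.1. *Let $0\le r\le a\le P-1$, with $r$ an integer. Let $x_1,\dots,x_u$ be non-negative integers with sum at most $aP$. Select each index independently with probability $1/P$. Then the selected $x_\sigma$ sum to at most $r$ with probability at least $e^{-I(a,r)}/(eP)^3$.*

*Proof.* Let $m$ be the number of nonzero $x_\sigma$; we may assume $m>0$. Let $N$ be the number of these that are selected. Put $\nu=m/P\le a$ and $j=\lfloor\nu r/a\rfloor$.

Given $N=j$, the selected sum has mean at most $j\cdot aP/m\le r$. It is a non-negative integer, so by Markov's inequality it is at most $r$ with conditional probability at least $1/(r+1)\ge1/P$.

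Since $j\le m/P$, we have $\binom mj\ge(m(1-1/P))^j/j!$. Therefore

$$\Pr(N=j)\ge\frac{\nu^j}{j!}(1-1/P)^m\ge\frac{\nu^j}{j!}\,e^{-\nu-1}.$$

If $r=0$, then $j=0$ and we are done.

Otherwise let $\theta=a/r\in[1,P]$, so that $\nu/\theta-1<j\le\nu/\theta$. Using $j!\le e(j+1)(j/e)^j$ and $j+1\le P$, we get

$$\frac{\nu^j}{j!}\ge\frac{(e\theta)^j}{eP}\ge\frac{(e\theta)^{\nu/\theta}}{e^2P^2}.$$

Hence $\Pr(N=j)\ge e^{-3}P^{-2}\exp\big(-\nu(1-(1+\ln\theta)/\theta)\big)$. The coefficient $1-(1+\ln\theta)/\theta$ is non-negative and equals $I(a,r)/a$. As $\nu\le a$, the lemma follows. □

A *placement* on $[u]$ gives each $\sigma\in[u]$ an *owner* $p_\sigma\in[P]$ and a map $f_\sigma:\{0,1\}^k\to\{0,1\}^{x_\sigma}$. Its *size* is $\sum_\sigma x_\sigma$. A word $\omega\in[P]^u$ *sees* $\sigma$ if $\omega_\sigma=p_\sigma$. The word *fails* if two distinct files agree under all the maps that it sees.

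LEMMA 4.2. *For every $u\ge1$ there is a family $\Omega\subseteq[P]^u$ with $|\Omega|\le e^L(uP)^{O(1)}$ such that, for every placement of size at most $\lambda P$, some word of $\Omega$ fails.*

*Proof.* Put

$$r=\max\{0,\,k-\lceil\log_2P\rceil\},\qquad K=2^{k-r},\qquad a=\min\{\mu,2r\},\qquad b=\mu-a .$$

Then $2\le K\le2P$ and $r\le a\le P-1$. If $r=0$ then $K=2^k$, and otherwise $K\ge P$.

*Cores.* Consider a choice of owners together with a vector $x\in\{0,\dots,k\}^u$ of sum at most $aP$. There are at most $P^{2u}$ such choices. By Lemma 4.1 and Fact 2, there is a family $\Omega_1$ of at most $e^{I(a,r)}(uP)^{O(1)}$ words with this property: for every such choice, some word of $\Omega_1$ sees indices whose $x_\sigma$ sum to at most $r$.

*Petals.* Consider a choice of owners together with a set $S\subseteq[u]$ of size at most $(b/2+1)P$. Again there are at most $P^{2u}$ choices. A random word sees no element of $S$ with probability

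$$(1-1/P)^{|S|}\ge\exp\left(-\frac{(b/2+1)P}{P-1}\right)\ge e^{-b/2-3}.$$

So there is a family $\Omega_2$ of at most $e^{b/2}(uP)^{O(1)}$ words such that, for every such choice, some word of $\Omega_2$ sees no element of $S$.

Let $\Omega$ consist of all spliced words

$$(\omega_1,\dots,\omega_h,\omega'_{h+1},\dots,\omega'_u),\qquad\omega\in\Omega_1,\quad\omega'\in\Omega_2,\quad0\le h\le u.$$

By Fact 1, $I(a,r)+b/2=\mathcal E_r(\mu)\le L+\ln K$. Hence $\Omega$ has the claimed size.

Now take a placement of size at most $\lambda P$. By renaming values, we may assume that every $x_\sigma\le k$. Let $h$ be the largest index in $\{0,\dots,u\}$ with $\sum_{\sigma\le h}x_\sigma\le aP$, and let $X=\sum_{\sigma>h}x_\sigma$. Then $X\le\lambda P$, and the maximality of $h$ gives $X\le bP+k$.

Apply the property of $\Omega_1$ to $(x_1,\dots,x_h,0,\dots,0)$. We get a word $\omega$ that sees at most $r$ bits among the indices $\sigma\le h$. By the pigeonhole principle, these bits are constant on some set $W$ of $K$ files.

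By Lemma 2.1, there are distinct $w,w'\in W$ for which the set $S=\{\sigma>h:f_\sigma(w)\ne f_\sigma(w')\}$ satisfies

$$|S|\le\frac{K}{K-1}\cdot\frac X2 .$$

If $r=0$, then $K=2^k$ and $b=\mu$, so $X\le\lambda P$ gives $|S|\le bP/2$. If $r>0$, then $K-1\ge\mu$, so

$$|S|\le\frac{bP+k}2+\frac{\mu P}{2(K-1)}\le(b/2+1)P .$$

In both cases, some $\omega'\in\Omega_2$ sees no element of $S$. The word obtained by splicing $\omega$ and $\omega'$ at $h$ does not distinguish $w$ from $w'$. □

To use Lemma 4.2, we must ensure that each index has only one owner. The weak notion of agreement in Feige's proof system [5] (see also [8]) does this.

DEFINITION 4.3. *A* system *has $t$ variables, a label set $\Lambda$, an integer $u$, and a list of constraints. A constraint consists of $P$ distinct variables $v_1,\dots,v_P$ and surjections $\pi_1,\dots,\pi_P:\Lambda\to[u]$. Each variable lies in exactly $D\ge1$ constraints.*

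*A labeling $\varphi$* satisfies *a constraint if the $P$ values $\pi_p(\varphi(v_p))$ are all equal. It* touches *the constraint if some two of them are equal. The system is* sound *if every labeling touches at most a $P^{-6}$ fraction of the constraints.*

Given a system, build a graph as follows.

- For each variable $v$, create a clique on the nodes $(v,\ell)$, $\ell\in\Lambda$.
- For each constraint $C$ and each $\omega\in\Omega$, create a node $(C,\omega)$. Join it to $(v_p,\ell)$ exactly when $\omega_{\pi_p(\ell)}=p$.

The nodes $(C,\omega)$ form an independent set. None of them is isolated, because the $\pi_p$ are onto. The maximum degree is at most $P|\Lambda|+D|\Omega|$.

LEMMA 4.4.

(i) *If some labeling satisfies all constraints, then $M\le kt$.*

(ii) *If all the maps $\pi_p$ are bijections, then $y^*\le kt$.*

(iii) *If the system is sound, then $M>(\lambda-1)t$.*

*Proof.* (i) Store the whole file at every node $(v,\varphi(v))$. This serves the cliques. If $\sigma$ is the common value in $C$ and $p=\omega_\sigma$, then $(C,\omega)$ is adjacent to $(v_p,\varphi(v_p))$.

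(ii) Give weight $k/u$ to each $(v,\ell)$. Each clique has $u$ nodes, and each $(C,\omega)$ has exactly one neighbor for every $\sigma\in[u]$.

(iii) Suppose that some scheme has cost at most $(\lambda-1)t$; in particular, $\lambda>1$. By Fact 3, we may assume that the nodes $(C,\omega)$ store nothing and still decode.

Let the *list* of $v$ consist of the labels $\ell$ for which $(v,\ell)$ has nonempty memory. Let the *weight* of a constraint be the total memory in the cliques of its variables. The average weight is at most $(\lambda-1)P$. So at least a $1/\lambda\ge1/P$ fraction of the constraints are *light*, meaning that their weight is at most $\lambda P$.

Say that a constraint *clashes* if, for some $p\ne p'$, the image under $\pi_p$ of the list of $v_p$ meets the image under $\pi_{p'}$ of the list of $v_{p'}$. Label each variable independently and uniformly from its list, or arbitrarily if the list is empty.

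The lists in a light constraint have size at most $P^2$. So a light constraint that clashes is touched with probability at least $P^{-4}$. If all light constraints clashed, some labeling would touch at least a $P^{-5}$ fraction of all constraints, contrary to soundness.

Hence some light constraint $C$ does not clash. For each $\sigma$, there is at most one $p$ such that a node $(v_p,\ell)$ with $\pi_p(\ell)=\sigma$ has nonempty memory. Make this $p$ the owner of $\sigma$, and let $f_\sigma$ be the concatenation of these memories. If there is no such $p$, choose any owner and let $x_\sigma=0$.

This is a placement of size at most $\lambda P$, and $(C,\omega)$ reads exactly the maps that $\omega$ sees. By Lemma 4.2, some $(C,\omega)$ does not decode. This is a contradiction. □

THEOREM 4.5. *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $L\ge0$ and $\Delta\ge e^L(2+k+L)^{C_0}$, and put*

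$$\beta=(1-2^{-k})\psi(L/k)-1/k .$$

(a) *Some graph of maximum degree at most $\Delta$ has $M>\beta y^*$.*

(b) *If $\beta\ge1$, then for these fixed $k$ and $\Delta$, it is NP-hard to approximate $M$ within a factor $\beta$ on graphs of maximum degree at most $\Delta$.*

*Proof.* Note that $\beta=(\lambda-1)/k$. If $|\Lambda|$, $u$ and $D$ are all $P^{O(1)}$, then our graph has maximum degree at most $e^LP^{O(1)}$. This is at most $\Delta$ for a suitable $C_0$.

(a) Choose a prime $q\in[P^8,2P^8]$, and identify both $\Lambda$ and $[u]$ with $\mathbb Z_q$. The variables are $1,\dots,P$. For each $z\in\mathbb Z_q$, take the constraint with $v_p=p$ and $\pi_p(\ell)=\ell+zp$. Thus $D=q$.

Under any labeling, each pair of variables agrees in exactly one constraint. So at most a $\binom P2/q\le P^{-6}$ fraction of the constraints is touched. Apply parts (ii) and (iii) of Lemma 4.4.

(b) Appendix A shows that it is NP-hard to distinguish satisfiable systems from sound ones, with $|\Lambda|,u,D\le P^{O(1)}$. The family $\Omega$ is a fixed finite object, so the graph can be built in deterministic polynomial time. Apply parts (i) and (iii) of Lemma 4.4. □

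COROLLARY 4.6. *Let $\gamma=(\ln\Delta)/k$. Let $Q$ be the supremum of $M/y^*$ over graphs of maximum degree at most $\Delta$. Alternatively, assume $\mathsf P\ne\mathsf{NP}$ and let $Q$ be the infimum of the polynomial-time approximation ratios for the fixed pair $(k,\Delta)$.*

(a) *If $\Delta\to\infty$ and $\ln k=o(\ln\Delta)$, then $Q-1=(1+o(1))\big((1-2^{-k})\psi(\gamma)-1\big)$.*

(b) *There is an absolute constant $C_1$ such that $Q-1=\Theta(\gamma+\sqrt\gamma)$ whenever $\Delta\ge(2k)^{C_1}$. In this range, (1.1) is optimal up to the hidden constant.*

*Proof.* (a) Use Theorem 3.2 with $nk/y^*\le\Delta+1$, and Theorem 4.5 with $L=\ln\Delta-C_0\ln(2+k+\ln\Delta)$. In both, the argument of $\psi$ is $(1+o(1))\gamma$. Since $\psi-1$ is increasing, concave and zero at 0, this changes $\psi-1$ by a factor $1+o(1)$. The remaining terms $2/\sqrt k$, $1/k$ and $2^{-k}$ are $o(\sqrt\gamma)$, whereas $\psi(\gamma)-1\ge\sqrt{2\gamma}$.

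(b) For large $C_1$, we may take $L=\frac12\ln\Delta\ge32$ in Theorem 4.5. Then

$$\beta-1\ge\tfrac12(\psi(L/k)-1)-2/k\ge\tfrac14(\psi(L/k)-1).$$

Theorem 3.2 and Fact 1(c) complete the proof. □

*Remark.* The cores alone give a lower bound for the covering program. Take $\mu=\lambda=k\alpha(L/k)$ and $P=\lceil2\mu\rceil$, and let $\Omega$ be the family $\Omega_1$ for $a=\mu$ and $r=k-1$. It is small enough, since $I(\mu,k-1)\le L+1+\ln\mu$. For every placement of size at most $\lambda P$, one of its words sees fewer than $k$ bits. The proofs above then give Theorem 4.5 for $J$ in place of $M$, with $\beta=\alpha(L/k)-1/k$. So the square-root term in the CIP bound of [13, Theorem 5.2(a)] cannot be dropped either.

## 5. Comparison with the Integer Program.

We now suppose that the CIP has been solved exactly, and measure the loss due to encoding alone. For $\beta\ge1$, write $\beta=b+\xi$ with $b=\lfloor\beta\rfloor$, and define

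$$g(\beta)=(b-1)\ln2-\ln(1-\xi/2).$$

The function $g$ is continuous and strictly increasing, and its inverse is the function $\kappa$ of (1.3).

THEOREM 5.1. *Fix $\gamma>0$. As $k\to\infty$, the supremum of $M(G,k)/J(G,k)$ over graphs of maximum degree at most $e^{\gamma k}$ tends to $\kappa(\gamma)$.*

*Proof.* *Upper bound.* Fix $\beta>\kappa(\gamma)$ and take an optimal solution of the CIP. Independently replace each of its $J$ units by $b$ random parities, and by one more with probability $\xi$. Every node reads at least $k$ units. If it thereby reads $R$ parities, it fails to decode with probability at most

$$\mathbf E[2^{k-R}]\le\big(2^{1-b}(1-\xi/2)\big)^k=e^{-g(\beta)k}.$$

Give a full copy of the file to each node that fails. Since $nk\le(e^{\gamma k}+1)J$ and $g(\beta)>\gamma$, the expected cost is at most $(\beta+o(1))J$.

*Construction for the lower bound.* Fix $1<\beta<\kappa(\gamma)$. Choose constants $\epsilon\in(0,1/4)$, $T>\beta$ and $\gamma'$ such that

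$$g(\beta)+2\epsilon-\ln(1-\beta/T)<\gamma'<\gamma.\tag{5.1}$$

Let $m=k^3$. For $0\le h\le k$ we define two kinds of sets.

- For $x\in\{0,\dots,k\}^m$, let $C_h(x)\subseteq[m]^h$ consist of the tuples of distinct elements whose $x$-values sum to at most $(1-\epsilon/2)k$.
- For $A\subseteq[m]$, let $C'_h(A)\subseteq[m]^{k-h}$ consist of the tuples of distinct elements of $A$.

By Fact 2, for each $h$ and each integer $i\ge0$ there is a family $\mathcal C_{h,i}$ of at most $e^ik^{O(1)}$ tuples that meets every $C_h(x)$ of density at least $e^{-i}$. There is likewise a family $\mathcal C'_{h,i}$ for the sets $C'_h(A)$.

Let $\mathcal F$ consist of all concatenations of a tuple in $\mathcal C_{h,i}$ with a tuple in $\mathcal C'_{h,i'}$, over all $h$ and all $i+i'\le\gamma'k$, that have $k$ distinct entries. Then $|\mathcal F|\le e^{\gamma'k}k^{O(1)}$.

The graph is a clique on $[m]$, together with one node for each member of $\mathcal F$, joined to its $k$ entries. For large $k$, its maximum degree is at most $e^{\gamma k}$. Placing one unit on each clique node shows that $J\le m$.

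*Analysis.* Suppose that some scheme has cost at most $\beta m$. By Fact 3, we may assume that only clique nodes store anything, that $x_j\le k$ for all $j$, and that the nodes of $\mathcal F$ still decode. All $o(\cdot)$ terms below are uniform over such schemes.

Let $S=\{j\in[m]:x_j\le T\}$. Then $|S|\ge(1-\beta/T)m$, and the average of $x_j$ over $S$ is at most $\beta$.

For $1\le\theta\le2$, let $Z(\theta)$ be the average of $\theta^{-x_j}$ over $S$. The piecewise linear function that agrees with $y\mapsto\theta^{-y}$ at the integers is convex and non-increasing. So Jensen's inequality gives

$$\theta Z(\theta)\ge\theta^{1-b}(1-\xi+\xi/\theta)\ge e^{-g(\beta)}.\tag{5.2}$$

Let $Q_\theta$ be the distribution on $S$ proportional to $\theta^{-x_j}$, and let $\bar x(\theta)$ be the mean of $x_j$ under it. Choose $\theta$ and $h$ by the first rule that applies.

1. If $\bar x(1)\le1-\epsilon$, take $\theta=1$ and $h=k$.
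2. If $\bar x(2)\le1-\epsilon$, take $h=k$ and, by continuity, a $\theta$ with $\bar x(\theta)=1-\epsilon$.
3. Otherwise take $\theta=2$ and $h=\lfloor(1-\epsilon)k/\bar x(2)\rfloor<k$.

Write $Z=Z(\theta)$, so that $Z\ge2^{-T}$. Draw $h$ independent samples from $Q_\theta$, and let $R$ be the sum of their $x$-values. Every point has mass $O(1/m)$, so the samples are distinct with probability $1-o(1)$.

The variance of $R$ is at most $kT^2$. Its mean is at most $(1-\epsilon)k$, and under rules 2 and 3 it is at least $(1-\epsilon)k-T$. Hence, with probability at least $1/2$, the tuple lies in $C_h(x)$ and satisfies $\theta^R\ge\theta^{(1-2\epsilon)k}$.

The uniform probability of a tuple in $S^h$ equals its probability under $Q_\theta$ multiplied by $(|S|Z/m)^h\theta^R$. Therefore $C_h(x)$ has density at least

$$q=\tfrac12\,(|S|Z/m)^h\,\theta^{(1-2\epsilon)k}.$$

Pick a core in $C_h(x)\cap\mathcal C_{h,i}$, where $i=\lceil\ln(1/q)\rceil$. The memories of this core are constant on a set of $K\ge2^{\epsilon k/2}$ files.

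If $h=k$, take any two of these files and the empty petal, and put $q'=1$.

If $h<k$, then $\theta=2$. By Lemma 2.1, some two of the $K$ files agree on at least $(Z-1/(K-1))|S|$ nodes of $S$. Let $A$ be the set of these nodes with the core removed. Then $C'_h(A)$ has density at least

$$q'=\big((|A|-k)/m\big)^{k-h}\ge(|S|Z/m)^{k-h}e^{-o(k)}.$$

Pick a petal in $C'_h(A)\cap\mathcal C'_{h,i'}$, where $i'=\lceil\ln(1/q')\rceil$.

In both cases,

$$qq'\ge(1-\beta/T)^k(\theta Z)^ke^{-2\epsilon k-o(k)}.$$

By (5.1) and (5.2), $i+i'\le\gamma'k$ for large $k$. So the concatenation of the core and the petal belongs to $\mathcal F$, and its node confuses the two files. This contradiction shows that $M>\beta m\ge\beta J$. □

Since $\kappa(\gamma)=1+2\gamma+O(\gamma^2)$ for small $\gamma$, a loss of order $(\ln\Delta)/k$ remains even if rounding is free.

## 6. Concluding Remarks.

When $k=\Delta^{o(1)}$, the room for improvement in (1.1) is now known. The degree can be replaced by $nk/y^*$, and the constants can be brought down to those of $\psi$. Nonlinear encodings give no further gain in the worst case, and neither does any other polynomial-time algorithm unless $\mathsf P=\mathsf{NP}$.

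Two questions remain. First, Lemma 4.2 loses a factor polynomial in $k+L$, and we have made no effort to reduce its exponent. A different argument is needed when $\Delta$ is comparable to $k$.

Second, our examples rely on the product structure of cores and petals. We do not know whether independently chosen random neighborhoods are equally hard for nonlinear encodings when $\gamma>1-\ln2$.

## Appendix A. Hard systems of bounded degree.

This is a standard construction, included to verify the parameters. Apply Theorem 2.2 with the least $\rho$ for which $2^{-c\rho}\le P^{-8}$ and $5^\rho\ge P$. Then $\rho=O(\log P)$. The variables are the left vertices, with $|\Lambda|=7^\rho$ and $u=2^\rho$.

Let $\mathbb F$ be the field of order $5^\rho$, and fix distinct $\zeta_1,\dots,\zeta_P\in\mathbb F$. Index the neighbors of each right vertex $z$ by $\mathbb F$. For each $z$ and each pair $(s,s')\in\mathbb F^2$ with $s'\ne0$, create a constraint. Its $p$th variable is the neighbor of $z$ with index $s+s'\zeta_p$, and $\pi_p$ is the surjection on the corresponding edge.

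The variables of each constraint are distinct. Every variable lies in exactly $D=3^\rho P(5^\rho-1)$ constraints. Thus $|\Lambda|$, $u$ and $D$ are all $P^{O(1)}$. A labeling that satisfies all edges satisfies all constraints.

Now suppose that no labeling satisfies more than a $P^{-8}$ fraction of the edges. Fix a labeling of the variables. Let $\phi_z$ be the largest fraction of the neighbors of $z$ whose labels project to a common value. Giving each $z$ that value shows that the average of $\phi_z$ is at most $P^{-8}$.

In a random constraint created for $z$, the variables in any two given positions form a uniformly random pair of distinct neighbors of $z$. Their projections therefore agree with probability at most $\phi_z$. Summing over pairs of positions and averaging over $z$, the labeling touches at most a $\binom P2P^{-8}\le P^{-6}$ fraction of the constraints. Hence the system is sound.
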